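\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
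\newcommand{\cW}{\mathcal{W}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal robust stabilization and maximal stability radii\\ for a class of transport networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine the best decay rate that one linear, strictly causal boundary controller can guarantee for an arbitrary compact family of boundary coupled transport equations with known, possibly different, speeds. This rate is obtained from convex minimization problems, and it is approached by periodic feedback with finitely many time-varying delays. We deduce formulas for the largest real and complex stability radii that such feedback can produce, for scalar perturbations and for structured perturbations satisfying an identifiability condition. For output feedback perturbations of a stable square network with a common speed, no feedthrough and invertible first Markov parameter, the largest complex and real radii under causal linear control are $1/\sigma_1$ and $2/(\sigma_1+\sigma_2)$, where the $\sigma_i$ are the singular values of that parameter. These values can exceed, by an arbitrary factor, what any linear design for the associated finite-dimensional discrete-time system achieves.

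\section{Introduction and main results}
This paper is concerned with feedback design for the network of transport equations
\begin{align}\tag{$\Sigma$}\label{eq:S}
\begin{split}
\frac{\partial x}{\partial t}(\xi,t)&=-\frac{\partial}{\partial\xi}\big(\Lambda(\xi)x(\xi,t)\big),\quad t\ge0,\ \xi\in[0,1],\qquad x(\cdot,0)=x_0,\\
(\Lambda x)(0,t)&=A(\Lambda x)(1,t)+Bu(t),\\
y(t)&=C(\Lambda x)(1,t)+Du(t).
\end{split}
\end{align}
Here $x_0\in\LL^2([0,1];\CC^n)$, $u(t)\in\CC^m$, $y(t)\in\CC^k$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_i,\lambda_i^{-1}\in\LL^\infty([0,1];(0,\infty))$. The state is measured by $\|x\|^2=\int_0^1x^*\Lambda x\dd\xi$. The speeds, and hence the travel times $\tau_i=\int_0^1\lambda_i^{-1}\dd\xi$, are fixed and known. Of the matrices we only know that $\Sigma=(A,B,C,D)$ lies in a compact set $\cF$. We ask when a single linear controller stabilizes every member of $\cF$.

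Models of this type are surveyed in \cite{BC}. Hastir, Jacob and Wagener \cite{HJW} treat the case of a common speed, in which an in-domain coupling can be absorbed into the boundary matrices, so that their class is covered by \eqref{eq:S}. They prove that its stability radii are those of the finite-dimensional discrete-time system $(A,B,C,D)$, for which formulas are available \cite{HP,Qiu}, and they name robust feedback design as a direction for further work. The same reduction solves the $H^\infty$-control problem \cite{HJZ}. Design for constant, and especially real, uncertainty is difficult even in finite dimension. With time-invariant controllers, exact solutions are known for an uncertain gain \cite{Tan} and for rank-one uncertainty \cite{RM}, whereas simultaneous stabilizability of three plants admits no rational test \cite{BG}. Periodic controllers can enlarge gain margins and stabilize finite families of discrete-time plants \cite{KPT}. For compact families in discrete time, nonlinear feedback is needed in general \cite{SHW}. The work closest to our method is that of Miller \cite{Mil03,Mil06} on finite-dimensional plants in continuous time. He observed that a linear periodic controller can multiply a signal by polynomials in the unknown Markov parameters, by sending it through the plant repeatedly.

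We use Miller's idea, but two new difficulties arise in a network. Every passage through the plant costs a travel time, which limits what can be achieved. Moreover, the signals to be multiplied are arbitrary $\LL^2$-functions, and the channels needed for the multiplication are already filled by the unknown state. Our first result says that the travel time is the only obstruction.

To state it, let $S^\tau$ be the delay $(S^\tau v)(t)=v(t-\tau)$, where signals on $[0,\infty)$ are extended by zero. A \emph{delay series} is a formal sum $X=\sum_{\tau\ge0}X_\tau S^\tau$ with matrix coefficients, only finitely many of which are nonzero in each bounded range of $\tau$. Its \emph{order} $\ord X$ is the least $\tau$ with $X_\tau\neq0$, and $\ord0=\infty$. We put
\begin{equation}\label{eq:G}
E=\diag(S^{\tau_1},\dots,S^{\tau_n}),\qquad R=(I-EA)^{-1},\qquad G=D+CREB=\sum_\tau G_\tau S^\tau .
\end{equation}
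The series $G$ is the input-output map of \eqref{eq:S}, and the $G_\tau$ are its \emph{Markov parameters}.

\begin{definition}\label{def:contr}
A linear operator $\cK$ between spaces $\LL^2_{\rm loc}([0,\infty))$ has \emph{dead time} $h\ge0$ if for every $T\ge0$ there is $c_T$ with $\|\cK y\|_{\LL^2(0,T+h)}\le c_T\|y\|_{\LL^2(0,T)}$. A \emph{causal controller} is a law $u=\cK y$ of this kind. It is \emph{strictly causal} if one can take $h>0$. It \emph{achieves the rate} $\gamma>0$ on $\cF$ if there is $c$ such that the closed loop satisfies
\[
\|x(\cdot,t)\|\le c\,\gamma^t\|x_0\|\qquad\text{for all }\Sigma\in\cF,\ x_0\text{ and }t\ge0 ,
\]
and it \emph{stabilizes} $\cF$ if it achieves a rate $\gamma<1$. We write $\gamma(\cF)$ for the infimum of the rates achieved by strictly causal controllers, and call $\cF$ \emph{robustly stabilizable} if $\gamma(\cF)<1$.
\end{definition}

Time-varying controllers with unbounded memory are included. Those that we construct are \emph{periodic delay controllers}, that is, finite sums
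\begin{equation}\label{eq:pdc}
u(t)=\sum_j F_j(t)\,y\big(t-h_j(t)\big),
\end{equation}
where $F_j\in\LL^\infty$, the $h_j$ are piecewise affine with slopes less than one and $\inf h_j>0$, and all these functions have a common period.

\begin{definition}\label{def:sched}
A \emph{monomial of weight} $w$ is a function $p=g_1\cdots g_\ell$ on $\cF$, $\ell\ge0$, where $g_r$ is an entry of $G_{\kappa_r}$ and $\kappa_1+\dots+\kappa_\ell=w$. The span of the monomials of weight at most $w$ is denoted by $\cR_w$. A \emph{scheduled operator} is a finite sum
\[
(\cQ_\Sigma y)(t)=\sum_\alpha p_\alpha(\Sigma)F_\alpha(t)\,y(t-h_\alpha),
\]
where $F_\alpha\in\LL^\infty([0,\infty);\CC^{m\times k})$ and $p_\alpha$ is a monomial of weight $w_\alpha<h_\alpha$.
\end{definition}

Let $y^0$ be the output of \eqref{eq:S} for $u=0$, and let $\Psi_T(\Sigma,\cQ)$ be the map $x_0\mapsto x(\cdot,T)$ under the input $u=\cQ_\Sigma y^0$. Scheduled operators form a vector space and $\Psi_T$ is affine in $\cQ$. Hence
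\[
\beta_T=\inf_{\cQ}\ \max_{\Sigma\in\cF}\|\Psi_T(\Sigma,\cQ)\|
\]
is the value of a convex problem. A scheduled operator depends on the unknown plant, so it cannot be applied as it stands. Nevertheless, the following holds.

\begin{theorem}\label{thm:main}
For all speeds and every nonempty compact family $\cF$,
\[
\gamma(\cF)=\inf_{T>0}\beta_T^{1/T}=\lim_{T\to\infty}\beta_T^{1/T}.
\]
In particular, $\cF$ is robustly stabilizable if and only if $\beta_T<1$ for some $T$. Every $\gamma>\gamma(\cF)$ is achieved by a periodic delay controller, for which also $\|u\|_{\LL^2(t,t+1)}\le c\gamma^t\|x_0\|$. Its gains can be chosen real if $\cF$ is invariant under complex conjugation.

If $\tau_1=\dots=\tau_n=1$ and $N\in\NN$, then $\beta_N$ is the error of a linear approximation problem for matrices:
\begin{equation}\label{eq:cheb}
\beta_N=\inf_{J\in\mathcal J_N}\max_{\Sigma\in\cF}\|A^N+J(\Sigma)\|,\qquad
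\mathcal J_N=\operatorname{span}\big\{p\,A^iBFCA^j:\ F\in\CC^{m\times k},\ i+j\le N-2,\ p\in\cR_{N-2-i-j}\big\}.
\end{equation}
\end{theorem}

No convexity or other structure of $\cF$ is assumed. If $D=0$ on $\cF$, the space $\mathcal J_N$ is finite-dimensional.

We apply Theorem \ref{thm:main} to the maximization of stability radii. We begin with the perturbations of \cite{HJW}. Thus $u=\Delta y+\tilde u$, where $\Delta\in\KK^{m\times k}$ is unknown, $\KK\in\{\RR,\CC\}$, and $\tilde u=\cK y$ is the control.

\begin{theorem}\label{thm:of}
Let \eqref{eq:S} be exponentially stable with $m=k$, $D=0$ and $G\ne0$, and with real matrices if $\KK=\RR$. Put $d=\ord G$ and assume that $M=G_d$ is invertible. If $m>1$, assume also that $G_\tau=0$ for $d<\tau<2d$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $M$, with $\sigma_2=0$ if $m=1$. Then, for $r>0$ and the spectral norm, the family
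\[
\{(A+B\Delta C,B,C,0):\ \Delta\in\KK^{m\times m},\ \|\Delta\|\le r\}
\]
is stabilized by some causal controller if and only if
\[
r<\frac1{\sigma_1}\quad(\KK=\CC),\qquad\qquad r<\frac2{\sigma_1+\sigma_2}\quad(\KK=\RR).
\]
In that case the sum of a static gain and a periodic delay controller suffices.
\end{theorem}

For a common speed, the conditions on $G$ hold with $M=CB$ whenever $\det CB\ne0$. The location of the poles and zeros of the stable network has no influence on these values.

Next we let perturbation and control act through different channels, and we drop the stability assumption. Let $\bD\subset\KK^{m_w\times k_z}$ be a $\KK$-linear subspace with an arbitrary norm, and let $\bD_\CC$ be its complex span. For $\Delta\in\bD_\CC$ consider
\begin{equation}\tag{$\Sigma^\Delta$}\label{eq:SD}
\begin{bmatrix}A_\Delta&B_\Delta\\ C_\Delta&D_\Delta\end{bmatrix}
=\begin{bmatrix}A&B\\ C&D\end{bmatrix}+\begin{bmatrix}B_w\\ D_w\end{bmatrix}\Delta\begin{bmatrix}C_z&D_z\end{bmatrix}.
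\end{equation}

\begin{definition}
Let $\cF_r=\{\Sigma^\Delta:\Delta\in\bD,\ \|\Delta\|\le r\}$. The \emph{maximal stability radius} $r^*_\KK$ is the supremum of all $r\geq0$ for which $\cF_r$ is robustly stabilizable, with $\sup\emptyset=0$.

For $s\ge0$ let $\mathcal O_s$ be the closure of $\{\diag(\ee^{(s+\ii\omega)\tau_i}):\omega\in\RR\}$. A system $(A,B,C,D)$ has a \emph{hidden mode of exponent} $s$ if $\rank[\,\Omega-A\ \ B\,]<n$ or $\rank\left[\begin{smallmatrix}\Omega-A\\ C\end{smallmatrix}\right]<n$ for some $\Omega\in\mathcal O_s$.
\end{definition}

The nominal system gives rise to the series
\[
G_{zw}=C_zREB_w,\qquad G_{yw}=D_w+CREB_w,\qquad G_{zu}=D_z+C_zREB .
\]
We assume $G_{yw}\ne0$ and $G_{zu}\neq0$, and denote their first nonzero coefficients by $M_{yw}$ and $M_{zu}$. We put
\[
d_1=\ord G_{yw}+\ord G_{zu},\qquad d=\min\{d_1,\ord G_{zw}\},\qquad M=(G_{zw})_d ,
\]
where $M$ may be zero. Finally, for $\Delta\in\bD_\CC$ and $s\geq0$ we set
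\[
|\Delta|_s=\ee^{-s}\|\Delta\|\quad(\KK=\CC),\qquad
|\Delta|_s=\max_{\varphi\in\RR}\Big\|\frac{\cos\varphi}{\cosh s}\Re\Delta+\frac{\sin\varphi}{\sinh s}\Im\Delta\Big\|\quad(\KK=\RR).
\]
For $\KK=\RR$ and $s=0$ this is to be read as $\|\Delta\|$ if $\Delta$ is real and as $\infty$ otherwise. In both cases $|\Delta|_\infty=\lim_{s\to\infty}\ee^s|\Delta|_s$.

\begin{theorem}\label{thm:radii}
Let $G_{yw}\neq0$ and $G_{zu}\ne0$, and assume one of the following conditions:
\begin{itemize}
\item[(a)] the perturbation is scalar, that is, $\bD=\KK$;
\item[(b)] $d=d_1$, and $\Delta\mapsto M_{yw}\Delta M_{zu}$ is injective on $\bD_\CC$.
\end{itemize}
Then $r^*_\KK=\min\{r_1,r_2\}$, where, with $\inf\emptyset=\infty$,
\begin{align*}
r_1&=\inf\{|\Delta|_{ds}:\ s\ge0,\ \Delta\in\bD_\CC,\ \Sigma^\Delta\text{ has a hidden mode of exponent }s\},\\
r_2&=\inf\{|Z|_\infty:\ Z\in\bD_\CC,\ \det(I-MZ)=0\}.
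\end{align*}
\end{theorem}

For $d=0$ this is the distance to the nearest system with a hidden mode. For $d>0$, hidden modes of systems outside $\cF_r$ also matter, including complex systems when the uncertainty is real. The gauge $|\cdot|_s$ for $\KK=\RR$ is a form of Lundin's formula \cite{Lun} for the extremal function of a real symmetric convex body. We prove the facts about it that we need.

The reduction to finite dimension, which is exact for the analysis in \cite{HJW}, is not exact for design. In Section \ref{sec:ex} we give a network of two equations for which every linear design based on the finite-dimensional model falls short of Theorem \ref{thm:of} by an arbitrarily large factor.

\subsection*{Outline of this paper}
Section \ref{sec:wp} rewrites \eqref{eq:S} as a difference equation. In Section \ref{sec:low} we show that no strictly causal controller does better than $\beta_T$. The controller is constructed in Section \ref{sec:con}, where Theorem \ref{thm:main} is proved. Section \ref{sec:rad} contains the proofs of Theorems \ref{thm:radii} and \ref{thm:of}. Examples follow in Section \ref{sec:ex} and open questions in Section \ref{sec:per}.

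\section{Well-posedness and the equivalent difference equation}\label{sec:wp}
Let $f(t)=(\Lambda x)(1,t)$. Integration along characteristics gives $\lambda_i(\xi)x_i(\xi,t)=f_i\big(t+\int_\xi^1\lambda_i^{-1}\big)$. Let $\Pi_t$ be the multiplication by $\diag(\mathbf 1_{(t,t+\tau_i)})$. Then $x(\cdot,t)\mapsto\Pi_tf$ is a unitary map onto the range of $\Pi_t$ in $\LL^2(\RR;\CC^n)$, and we identify the state with $\Pi_tf$. With the initial state $f^0=\Pi_0f$, the system becomes
\begin{equation}\tag{$\Sigma_{\rm d}$}\label{eq:Sd}
f=f^0+E(Af+Bu),\qquad y=Cf+Du .
\end{equation}
Its solution is $f=Rf^0+REBu$, $y=y^0+Gu$, where $y^0=CRf^0$. The state $\Pi_Tf$ depends on $u$ only through its restriction to $[0,T]$.

Let $\cK$ be strictly causal, or let $\cK$ be causal and $D=0$. Dead times add under composition, so $G\cK$ has a positive dead time. The closed loop therefore has the unique solution
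\begin{equation}\label{eq:neumann}
u=\sum_{\ell\ge0}\cK(G\cK)^\ell y^0 ,
\end{equation}
and the sum is finite on bounded intervals. This remains true for an arbitrary forcing $f^0\in\LL^2_{\rm loc}$ in \eqref{eq:Sd}. On bounded intervals the solution depends boundedly on $f^0$, uniformly on compact families. We write $\Phi_T=\Phi_T(\Sigma)$ for the closed-loop map from the initial state to the state at time $T$.

\begin{lemma}\label{lem:hidden}
If $\Sigma$ has a hidden mode of exponent $s$, then $\|\Phi_T\|\ge\ee^{sT}$ for every strictly causal controller and all $T$. If it has none, then for each $\Omega\in\mathcal O_s$ there is $F\in\CC^{m\times k}$ with $\det(\Omega-A-BFC)\ne0$.
\end{lemma}

\begin{proof}
Given $\Omega\in\mathcal O_s$, choose $s_j=s+\ii\omega_j$ with $\Omega_j=\diag(\ee^{s_j\tau_i})\to\Omega$.

Suppose $(\Omega-A)v=0$ and $Cv=0$ with $v\neq0$. Then $f^{(j)}(t)=\ee^{s_jt}v$ solves the closed loop with $y=0$, $u=0$ and a forcing that differs from $\Pi_0f^{(j)}$ by $o(1)$ in $\LL^2_{\rm loc}$. Since $\|\Pi_Tf^{(j)}\|=\ee^{sT}\|\Pi_0f^{(j)}\|$ and these norms do not depend on $j$, we get $\|\Phi_T\|\geq \ee^{sT}$.

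Suppose $v^*(\Omega-A)=0$ and $v^*B=0$ with $v\ne0$. The quantity
\[
l_j(t)=\sum_i\bar v_i\int_t^{t+\tau_i}\ee^{-s_j(t'-\tau_i)}f_i(t')\dd t'
\]
is a linear functional of $\Pi_tf$ of norm $c\,\ee^{-st}$, with $c>0$ independent of $j$. It satisfies $l_j'(t)=\ee^{-s_jt}v^*(\Omega-\Omega_j)f(t)$. Taking a unit initial state with $l_j(0)=c$, we obtain $c\,\ee^{-sT}\|\Phi_T\|\ge|l_j(T)|=c+o(1)$.

If both ranks are full, then $C$ is injective on the kernel of $\Omega-A$ and $B$ maps onto its cokernel. Choose $F$ such that $BFC$ induces an isomorphism from the kernel to the cokernel. A Schur complement shows that $\Omega-A-\eps BFC$ is invertible for small $\eps\neq0$.
\end{proof}

\section{A convex lower bound}\label{sec:low}
For an operator $X$ on $\LL^2(\RR)$ and $\omega\in\RR$ we write $X^\omega=\ee^{\ii\omega t}X\ee^{-\ii\omega t}$. This conjugation preserves norms, fixes multiplication operators, and gives $(S^\tau)^\omega=\ee^{\ii\omega\tau}S^\tau$. We use it to average a controller, in the manner of Bochner and Fej\'er.

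\begin{lemma}\label{lem:low}
Every strictly causal controller satisfies $\max_{\cF}\|\Phi_T\|\ge\beta_T$ for all $T>0$.
\end{lemma}

\begin{proof}
Let $h>0$ be a dead time of $\cK$. Expand each factor $G$ in \eqref{eq:neumann} into the entries of its Markov parameters. On $[0,T]$ this gives $u=\cU_\Sigma y^0$ with a finite sum
\[
\cU_\Sigma=\sum_\alpha p_\alpha(\Sigma)\,\cU_\alpha .
\]
Here $p_\alpha$ is a monomial of weight $w_\alpha$, and $\cU_\alpha$ is a bounded operator on $\LL^2(0,T)$ that is independent of $\Sigma$ and has dead time $w_\alpha+h$. We extend $\cU_\alpha$ by zero to $\LL^2(\RR)$ and put
\[
V(\cU)=\max_{\Sigma\in\cF}\|\Pi_T(R+REB\,\cU_\Sigma\, CR)\Pi_0\|=\max_\cF\|\Phi_T\| .
\]
Only finitely many terms of the series contribute, and their exponents are integer combinations of the $\tau_i$. Conjugating the whole expression, we therefore get
\[
V(\cU^\omega)\le V(\cU)+c\,q(\omega),\qquad q(\omega)=\sum_i|\ee^{\ii\omega\tau_i}-1| .
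\]

Let $\mathfrak m$ be a translation invariant mean on the bounded functions of $\omega\in\RR$. Let $\varphi_j(\omega)=c_j\prod_i\cos^{2j}(\omega\tau_i/2)$, normalized by $\mathfrak m(\varphi_j)=1$. On continuous functions of $(\ee^{\ii\omega\tau_i})_i$, the mean is the Haar integral over the compact group $\mathcal O_0$. The kernels $\varphi_j$ concentrate at the identity of this group, so $\mathfrak m(\varphi_jq)\to0$. Define $\cQ=\mathfrak m(\varphi_j(\omega)\,\cU^\omega)$ in the weak operator sense. By convexity, $V(\cQ)\le V(\cU)+c\,\mathfrak m(\varphi_jq)$.

It remains to see that $\cQ$ is scheduled. As $\varphi_j$ is a trigonometric polynomial, $\cQ$ is a finite linear combination of terms $p_\alpha Y$ with $Y=\mathfrak m(\ee^{-\ii\omega\tau}\cU_\alpha^\omega)$ and $\tau\in\RR$. Invariance of $\mathfrak m$ gives $Y^\omega=\ee^{\ii\omega\tau}Y$. Thus $YS^{-\tau}$ commutes with all multiplications by $\ee^{\ii\omega t}$, and so $Y=FS^\tau$ with $F\in\LL^\infty$. Like $\cU_\alpha$, the operator $Y$ maps functions vanishing before any time $a$ to functions vanishing before $a+w_\alpha+h$. Hence $F=0$ unless $\tau\ge w_\alpha+h$. Letting $j\to\infty$ finishes the proof.
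\end{proof}

\begin{lemma}\label{lem:common}
If all $\tau_i=1$, then \eqref{eq:cheb} holds.
\end{lemma}

\begin{proof}
The plant is invariant under conjugation with $\omega\in2\pi\mathbb Z$. Averaging $\cQ^\omega$ over these $\omega$ deletes the terms with $h_\alpha\notin\NN$ and does not increase $\max_\cF\|\Psi_N\|$. So we may take all $h_\alpha\in\NN$, and then $p_\alpha\in\cR_{h_\alpha-1}$. Up to the shift $S^N$, the operator $\Psi_N$ is the multiplication by
\[
A^N+\sum_\alpha\sum_{j=0}^{N-1-h_\alpha}p_\alpha\,A^{N-1-j-h_\alpha}BF_\alpha(j+h_\alpha+\zeta)CA^j,\qquad\zeta\in(0,1).
\]
For each $\zeta$ this is an element of $A^N+\mathcal J_N$. For almost every $\zeta$ its norm is at most $\max_\cF\|\Psi_N\|$ on a countable dense subset of $\cF$, and hence on $\cF$. Conversely, each element of $A^N+\mathcal J_N$ arises from gains that are constant on the intervals $(j,j+1)$.
\end{proof}

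\section{Construction of the controller}\label{sec:con}
The controller compresses pieces of the measured output into very short pulses, sends them through the plant, and expands the echoes again. The pulses must be large in order to dominate the unknown state, so they leave a large residue. However, this residue lives on a thin set that later pulses can avoid. Its cost is therefore paid only once over many rounds.

\begin{proposition}\label{prop:real}
Let $T>0$, let $\cQ$ be a scheduled operator and let $\theta>\theta_0=\max_\cF\|\Psi_T(\Sigma,\cQ)\|$. There is $\Theta\ge1$ such that for every $L\in\NN$ some control law of the form \eqref{eq:pdc} on $[0,LT]$, independent of $\Sigma$, satisfies
\[
\max_\cF\|\Phi_{LT}\|\le\Theta\,\theta^L .
\]
Its gains are real if those of $\cQ$ are real.
\end{proposition}

\begin{proof}
The construction has parameters $\varrho,\Theta\ge1$ and $N\in\NN$ with $\Theta^{1/N}\le2$. They will be chosen in Step 5, independently of $L$. The letter $c$ denotes constants that depend only on $\cF$, the travel times, $T$ and $\cQ$.

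\emph{Step 1: feedback form.} On $[0,T]$ put $\cL=(I+\cQ G)^{-1}\cQ=\sum_\ell(-\cQ G)^\ell\cQ$. The sum is finite. If $\cQ'$ and $\cQ''$ are scheduled, then so is $\cQ'G\cQ''$ on $[0,T]$, because a factor $G_\tau S^\tau$ raises weight and delay by the same amount. (This is quadratic invariance in the sense of \cite{RL}.) Hence $\cL$ is scheduled. Cutting the gains into short pieces, we write it as a finite sum
\begin{equation}\label{eq:L}
\cL y=\sum_\alpha p_\alpha(\Sigma)\,b_\alpha\,S^{h_\alpha}\big(\mathbf 1_{I_\alpha}y_{\nu_\alpha}\big).
\end{equation}
Here $b_\alpha$ is a bounded $\CC^m$-valued function, $y_\nu$ is the $\nu$-th component of $y$, the intervals $I_\alpha$ and $I_\alpha+h_\alpha$ lie in $[0,T]$, and $|I_\alpha|+w_\alpha<h_\alpha$. Under $u=\cL y+u'$ the state at time $T$ is
\begin{equation}\label{eq:PsiM}
\Psi f^0+\cM u',\qquad\text{where }\Psi=\Psi_T(\Sigma,\cQ),\quad\cM=\Pi_TREB(I-\cL G)^{-1}.
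\end{equation}
On this horizon, each of the operators
\begin{equation}\label{eq:list}
\Psi,\quad\cM,\quad\cL,\quad G,\quad CR\Pi_0,\quad\Pi_TREB
\end{equation}
has the form $\sum_{\tau\in\Gamma}F_\tau(\Sigma,t)S^\tau$ with $\|F_\tau\|\le c$ and a fixed finite set $\Gamma\subset\RR$. We enlarge $\Gamma$ so that it is symmetric and contains $0$, all $h_\alpha$, and the indices of all Markov parameters that occur in the $p_\alpha$. Let $\Gamma_i$ be the set of sums of $i$ elements of $\Gamma$.

\emph{Step 2: probing intervals and weights.} We divide $[0,LT]$ into the rounds $[jT,(j+1)T]$, $0\le j<L$, and translate the objects of Step 1 to each round. Fix a round and an index $\alpha$, and write $p_\alpha=g_1\cdots g_\ell$ with $g_r=(G_{\kappa_r})_{\nu_r\mu_r}$. Since $|I_\alpha|+w_\alpha<h_\alpha$, there are times $t_1,\dots,t_\ell$ with
\begin{equation}\label{eq:times}
\sup I_\alpha<t_1,\qquad t_r+\kappa_r<t_{r+1}\quad(r<\ell),\qquad t_\ell+\kappa_\ell<\inf I_\alpha+h_\alpha .
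\end{equation}
These conditions are open, and the group generated by $\Gamma$ is countable. So we can choose all these times, for all $\alpha$ and all rounds, pairwise incongruent modulo that group.

The \emph{probing intervals} are $J_r=[t_r,t_r+\eps]$. We take $\eps>0$ smaller than all gaps in \eqref{eq:times}, and so small that the intervals $J+\tau$ are pairwise disjoint, where $J$ runs through all probing intervals and $\tau$ through $\Gamma_{N+2}$. Let $W^j_i$ be the union of the sets $J+\Gamma_i$ over the probing intervals $J$ of round $j$. For $0\le j\le L$ define
\[
H_j=\Theta^{a_j},\qquad a_j=\frac1N\sum_{j'<j}\ \sum_{i=3}^{N+2}\mathbf 1_{W_i^{j'}} .
\]
The sets $W^j_{N+2}$ are disjoint for different $j$, and $W^j_i+\Gamma\subset W^j_{i+1}$. Consequently
\begin{gather}
1=H_0\le H_1\le\dots\le H_L\le\Theta,\qquad H_j=1\ \text{ and }\ H_{j+1}=\Theta\ \text{ on }W_3^j,\label{eq:H1}\\
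H_j(t+\tau)\le\Theta^{1/N}H_j(t)\qquad(t\in\RR,\ \tau\in\Gamma).\label{eq:H2}
\end{gather}
We use the norms $\|v\|_j=\|v/H_j\|_{\LL^2(\RR)}$.

\emph{Step 3: the control law.} In round $j$ we abbreviate $H=H_j$ and $W_i=W_i^j$, and we put $\tilde y=(1-\mathbf 1_{W_1})y$. A term of \eqref{eq:L} with $\ell=0$ does not depend on $\Sigma$, and we apply it to $\tilde y$. For a term with $\ell\ge1$, let $U:\LL^2(I_\alpha)\to\LL^2(0,\eps)$ be the unitary map induced by the increasing affine change of variable. The controller proceeds as follows.
\begin{itemize}
\item On $I_\alpha$ it records $v_0=\varrho\,U(\tilde y_{\nu_\alpha}/H)$.
\item For $r=1,\dots,\ell$ it adds $v_{r-1}(\cdot-t_r)$ to the input component $\mu_r$ on $J_r$, and it records $v_r=y_{\nu_r}(t_r+\kappa_r+\cdot)\in\LL^2(0,\eps)$.
\item On $I_\alpha+h_\alpha$ it adds $\varrho^{-1}b_\alpha S^{h_\alpha}(HU^{-1}v_\ell)$ to the input.
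\end{itemize}
This law does not depend on $\Sigma$. By \eqref{eq:times} and the choice of $\eps$, each recording ends strictly before it is used. So the law has the form \eqref{eq:pdc}. Its gains are real if those of $\cQ$ are.

\emph{Step 4: one round.} Let $f^0$ and $f^1$ be the states at the beginning and at the end of round $j$, and let $y^0$ be the free output from $f^0$. Write $u=u^{\rm p}+u^{\rm c}$, where $u^{\rm p}$ is the sum of the pulses in the second item above. Put $y^{\rm c}=y^0+Gu^{\rm c}$, so that $y=y^{\rm c}+Gu^{\rm p}$.

The function $Gu^{\rm p}$ is supported in $W_1$, so $\tilde y=(1-\mathbf 1_{W_1})y^{\rm c}$. By disjointness, the only contribution to $Gu^{\rm p}$ on $J_r+\kappa_r$ comes from $G_{\kappa_r}S^{\kappa_r}$ applied to the pulse on $J_r$. Therefore
\begin{equation}\label{eq:vr}
v_r=g_rv_{r-1}+y^{\rm c}_{\nu_r}(t_r+\kappa_r+\cdot).
\end{equation}
Solving this recursion, we find
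\begin{equation}\label{eq:uc}
u^{\rm c}=\cL(1-\mathbf 1_{W_1})y^{\rm c}+\varrho^{-1}\cN y^{\rm c},\qquad
\cN y=\sum_\alpha b_\alpha S^{h_\alpha}HU^{-1}\sum_{r=1}^{\ell}g_{r+1}\cdots g_\ell\;y_{\nu_r}(t_r+\kappa_r+\cdot),
\end{equation}
where $U$ and the data in the inner sum depend on $\alpha$.

By \eqref{eq:H2}, the operators \eqref{eq:list} are bounded by $c$ in the norm $\|\cdot\|_j$. The same holds for $\cN$, because $H=1$ on the intervals that it reads. It also holds for the inverse of $I-G\cL(1-\mathbf 1_{W_1})$, which is a Neumann sum with at most $1+T/\min_\alpha h_\alpha$ terms. Insert \eqref{eq:uc} into $y^{\rm c}=y^0+Gu^{\rm c}$. If $\varrho$ exceeds a constant $c$, the term with $\cN$ can be absorbed. Together with \eqref{eq:vr} this yields
\[
\|y^{\rm c}\|_j\le c\|f^0\|_j,\qquad\|u^{\rm p}\|_j\le c\varrho\|f^0\|_j .
\]
Now apply \eqref{eq:PsiM} to the pair $(u^{\rm c},y^{\rm c})$ and add the effect of $u^{\rm p}$. We get
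\[
f^1=\Psi f^0+\varrho^{-1}\cM\cN y^{\rm c}+f^{\rm res},\qquad f^{\rm res}=\Pi_{(j+1)T}REBu^{\rm p}-\cM\cL\mathbf 1_{W_1}y^{\rm c}.
\]
The residue is supported in $W_3$. Hence \eqref{eq:H1} gives $\|f^{\rm res}\|_{j+1}=\Theta^{-1}\|f^{\rm res}\|_j\le c\varrho\Theta^{-1}\|f^0\|_j$. Moreover, \eqref{eq:H2} and the symmetry of $\Gamma$ give $\|H^{-1}\Psi H-\Psi\|\le c(\Theta^{1/N}-1)$. Since $\|\cdot\|_{j+1}\le\|\cdot\|_j$, we conclude that
\begin{equation}\label{eq:round}
\|f^1\|_{j+1}\le\Big(\theta_0+\frac c\varrho+\frac{c\varrho}\Theta+c\big(\Theta^{1/N}-1\big)\Big)\|f^0\|_j .
\end{equation}

\emph{Step 5: choice of the parameters.} Choose first $\varrho$, then $\Theta$ and then $N$ so large that the factor in \eqref{eq:round} is at most $\theta$. This does not involve $L$, the probing times or $\eps$. After $L$ rounds, \eqref{eq:H1} gives $\|\Pi_{LT}f\|\le\Theta\|\Pi_{LT}f\|_L\le\Theta\theta^L\|\Pi_0f\|$.
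\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If a strictly causal controller achieves the rate $\gamma$, then $\beta_T\le c\gamma^T$ by Lemma \ref{lem:low}. So $\limsup_{T\to\infty}\beta_T^{1/T}\le\gamma(\cF)$.

Conversely, let $\theta>\beta_T$ and restart the law of Proposition \ref{prop:real} at every multiple of $LT$. The result is a periodic delay controller. Within a period, state and input are bounded by a constant times the state at its beginning, uniformly on $\cF$. Both therefore decay at the rate $(\Theta\theta^L)^{1/(LT)}$, which tends to $\theta^{1/T}$ as $L\to\infty$. Thus $\gamma(\cF)\le\beta_T^{1/T}$ for every $T$, and every $\gamma>\gamma(\cF)$ is achieved in this way.

If $\cF$ is invariant under conjugation, then conjugating the gains of $\cQ$ leaves $\max_\cF\|\Psi_T\|$ unchanged. By convexity we may replace them by their real parts. Formula \eqref{eq:cheb} is Lemma \ref{lem:common}.
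\end{proof}

We shall use the theorem through an algebraic criterion. Consider delay series whose coefficients are continuous functions on $\cF$. Such a series $X$ is \emph{summable} if $\sum_\tau\max_\cF\|X_\tau\|<\infty$. We write $X\in\cR$ if the entries of $X_\tau$ lie in $\cR_\tau$ for every $\tau$. The class $\cR$ contains $G$ and all series with constant coefficients. It is closed under sums and products, and under $X\mapsto(I-X)^{-1}$ when $\ord X>0$.

\begin{corollary}\label{cor:series}
If $Q\in S^h\cR$ for some $h>0$ and $X=R+REBQCR$ is summable, then $\cF$ is robustly stabilizable.
\end{corollary}

\begin{proof}
The terms of $Q$ with exponent at most $T$ form a scheduled operator with $\Psi_T=\Pi_TX\Pi_0$. Only the terms of $X$ with $\tau\ge T-\max_i\tau_i$ contribute to this operator. Hence $\beta_T\to0$.
\end{proof}

\section{The maximal stability radii}\label{sec:rad}
For $Z\in\bD_\CC$ and $\zeta\neq0$ put
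\[
\Delta_Z(\zeta)=\zeta Z\quad(\KK=\CC),\qquad\Delta_Z(\zeta)=\zeta Z+\zeta^{-1}\bar Z\quad(\KK=\RR).
\]
For $|\zeta|=1$ this matrix lies in $\bD$. If $\KK=\RR$ and $\zeta=\ee^{s+\ii\varphi}$, its real and imaginary parts are $2\cosh s\,\Re(\ee^{\ii\varphi}Z)$ and $2\sinh s\,\Im(\ee^{\ii\varphi}Z)$. Hence, for both fields, $Z\mapsto\Delta_Z(\zeta)$ is a bijection of $\bD_\CC$ when $|\zeta|>1$, and
\begin{equation}\label{eq:gauge}
|Z|_\infty=\max_{|\zeta|=1}\|\Delta_Z(\zeta)\|,\qquad|\Delta_Z(\zeta)|_s=|Z|_\infty\quad\text{for }|\zeta|=\ee^s>1 .
\end{equation}

\subsection{Upper bounds}
We regard \eqref{eq:SD} as the nominal system with an additional output $z=C_zf+D_zu$ and an additional input $w=\Delta z$, which enters through $B_w$ and $D_w$. Fix a controller with dead time $h$ and close the nominal loop first. Then
\[
z=z^0+\cT w,\qquad\cT=G_{zw}+G_{zu}\cK(I-G\cK)^{-1}G_{yw},
\]
where $z^0$ is the response of the nominal closed loop to the initial state. If $h+d_1>d$, then $\cT-MS^d$ has a dead time greater than $d$, and
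\begin{equation}\label{eq:z}
z=\sum_{j\ge0}(\cT\Delta)^jz^0 .
\end{equation}

\begin{lemma}\label{lem:r1}
If $\cF_r$ is robustly stabilizable, then $r\le r_1$.
\end{lemma}

\begin{proof}
Let a strictly causal controller achieve $\gamma<1$ on $\cF_r$. Suppose that $\Sigma^\Delta$ has a hidden mode of exponent $s$ and $|\Delta|_{ds}\le r$. If $ds=0$, then $\Sigma^\Delta\in\cF_r$, which contradicts Lemma \ref{lem:hidden}. Otherwise $\Delta=\Delta_Z(\ee^{ds})$ with $|Z|_\infty\le r$. As $\cT$ has dead time $d>0$, formula \eqref{eq:z} shows that $\Phi_T$ is an operator-valued polynomial in the perturbation, of degree $N\le1+T/d$. The function $\zeta^{-N}\Phi_T(\Sigma^{\Delta_Z(\zeta)})$ is holomorphic for $|\zeta|\ge1$, including $\zeta=\infty$. By \eqref{eq:gauge} and the maximum principle,
\[
\|\Phi_T(\Sigma^\Delta)\|\le c\,\ee^{ds}\,\ee^{sT}\gamma^T .
\]
For large $T$ this again contradicts Lemma \ref{lem:hidden}.
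\end{proof}

\begin{lemma}\label{lem:r2}
Let $Z\in\bD_\CC$ satisfy $\det(I-MZ)=0$ and $|Z|_\infty\le r$. Let the controller be strictly causal, or let it be causal with $D=0$, $D_w=0$, $D_z=0$ and $d_1>d$. Then there is an initial state for which $\max_{\cF_r}\|z\|_{\LL^2(t,t+1)}$ does not tend to zero as $t\to\infty$.
\end{lemma}

\begin{proof}
As $M\neq0$, we have $d=\ord G_{zw}>0$. Choose $v\ne0$ with $ZMv=v$, so that $Mv\ne0$. Let $\eps>0$ be smaller than $1$, $d$, all $\tau_i$, $h+d_1-d$ and $\ord(G_{zw}-MS^d)-d$. Then $\cT-MS^d$ has dead time $d+\eps$. Put $w^0=v\mathbf 1_{(-\eps,0)}$ and take the initial state $f^0=EB_ww^0$. Then
\[
z^0=G_{zw}w^0+G_{zu}\cK(I-G\cK)^{-1}(G_{yw}-D_w)w^0 ,
\]
and this equals $MS^dw^0$ on $[0,d]$. By induction,
\[
(\cT\Delta)^jz^0=(M\Delta)^jMS^{(j+1)d}w^0\quad\text{on }[0,(j+1)d].
\]
On the interval $V_j=((j+1)d-\eps,(j+1)d)$, the sum \eqref{eq:z} is therefore a polynomial in $\Delta$ of degree at most $j$, whose homogeneous part of degree $j$ is $(M\Delta)^jMv$. For $\Delta=\Delta_Z(\zeta)$, the coefficient of $\zeta^j$ is $(MZ)^jMv=Mv$. Integration over $|\zeta|=1$ gives $\max_{\cF_r}\|z\|_{\LL^2(V_j)}\ge\sqrt\eps\,\|Mv\|$ for all $j$.
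\end{proof}

\subsection{Lower bounds and proofs of the formulas}
Fix $r>0$. Let $\cP$ be the class of delay series in which the entries $p$ of the coefficient of $S^\tau$ are polynomials on $\bD_\CC$ with $d\cdot\deg p\le\tau$. It is closed under the same operations as $\cR$. The finite scalar series in $\cP$, with the norm $\sum_\tau\max_{\Delta\in\bD,\|\Delta\|\le r}|p_\tau(\Delta)|$, form a commutative normed algebra with unit. Let $\cW$ be its completion.

\begin{lemma}\label{lem:char}
Let $\chi$ be a character of $\cW$. Put $\eta=\chi(S^d)$ and $W=\chi(S^d\Delta)\in\bD_\CC$, where $\chi$ is applied entrywise. If $\eta=0$, then $|W|_\infty\le r$. If $|\eta|=\ee^{-s}>0$, then $|W/\eta|_s\le r$.
\end{lemma}

\begin{proof}
Characters are contractive, so $|\eta|\le1$. Let $l$ be any $\KK$-linear functional on $\bD$ of norm at most $1/r$, extended complex-linearly to $\bD_\CC$. Then $|l(W)|\le1$. For $\KK=\CC$ this gives $\|W\|\le r$, as required.

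Let $\KK=\RR$, and let $a,b$ be the roots of $X^2-2l(W)X+\eta^2$. The recurrence for the Chebyshev polynomials $T_j$ gives
\[
a^j+b^j=2\chi\big(S^{jd}\,T_j(l(\Delta))\big).
\]
These power sums are bounded by $2$, so $|a|,|b|\le1$. If $|\eta|=1$, then $a/\eta$ and $b/\eta$ are unimodular with product one. Hence $l(W/\eta)\in[-1,1]$ for all $l$, and $W/\eta$ is real with norm at most $r$. If $|\eta|<1$, put $Z=(W-\eta^2\overline W)/(1-|\eta|^4)$, so that $W=Z+\eta^2\bar Z$. Then
\[
|2l(Z)|=\frac{\big|a(1-|b|^2)+b(1-|a|^2)\big|}{1-|ab|^2}\le\frac{|a|+|b|}{1+|ab|}\le1 .
\]
Thus $|Z|_\infty\le r$. We have $W=Z$ if $\eta=0$, and $W/\eta=\Delta_Z(1/\eta)$ otherwise. The claim follows from \eqref{eq:gauge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radii}]
Let $\cF_r$ be robustly stabilizable. By Theorem \ref{thm:main} there is a strictly causal controller under which state and input, and hence $z$, decay uniformly. Lemmas \ref{lem:r1} and \ref{lem:r2} give $r\le\min\{r_1,r_2\}$. For the converse, let $0<r<\min\{r_1,r_2\}$. We denote by $R^\Delta$ and $G^\Delta$ the series \eqref{eq:G} of the perturbed system, and $\cR$ refers to the family $\cF_r$.

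\emph{Step 1: $G^\Delta\in\cP$ and $S^{d_1}\cP\subset\cR$.} We have
\[
G^\Delta=G+\sum_{j\ge1}G_{yw}\Delta(G_{zw}\Delta)^{j-1}G_{zu}.
\]
The $j$-th term has order at least $jd$, so $G^\Delta\in\cP$. In case (b), $G^\Delta_d=G_d+M_{yw}\Delta M_{zu}$. By injectivity all linear functionals of $\Delta$ lie in $\cR_d$, and so $\cP\subset\cR$. Case (a) with $d=d_1$ is contained in (b). In case (a) with $d<d_1$ we have $d=\ord G_{zw}>0$, and the $j$-th term has order exactly $d_1+(j-1)d$. Some entry of the Markov parameter with this index is then a polynomial of exact degree $j$. Hence all polynomials of degree at most $j$ lie in $\cR_{d_1+jd}$, as claimed.

\emph{Step 2: a B\'ezout identity.} Put $\tilde G=G^\Delta-D_\Delta$, and for $F\in\CC^{m\times k}$ let $a_F=\det\big(I-E(A_\Delta+B_\Delta FC_\Delta)\big)$. These are finite series. They belong to $\cP$, since
\begin{equation}\label{eq:aF}
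a_0=\det(I-EA)\det(I-G_{zw}\Delta),\qquad a_F=a_0\det(I-\tilde GF).
\end{equation}
We claim that no character $\chi$ of $\cW$ annihilates $a_0$ and all $S^{d_1+1}a_F$. The function $\tau\mapsto\chi(S^\tau)$ turns sums into products and is bounded by one. So either it vanishes for all $\tau>0$, or its modulus is $\ee^{-s\tau}$ for some $s\ge0$. Let $\eta$ and $W$ be as in Lemma \ref{lem:char}.

In the first case, \eqref{eq:aF} shows that the finite series $a_0-\det(I-MS^d\Delta)$ lies in $S^\eps\cP$ for some $\eps>0$. Hence $\chi(a_0)=\det(I-MW)$. If $d=0$, then $M=0$. If $d>0$, then $|W|_\infty\le r<r_2$. Either way $\chi(a_0)\ne0$.

In the second case, $\Omega=\diag(\chi(S^{\tau_i})^{-1})$ lies in $\mathcal O_s$ by Kronecker's theorem. The matrix $\Delta_0=W/\eta$ satisfies $|\Delta_0|_{ds}\le r<r_1$, so $\Sigma^{\Delta_0}$ has no hidden mode of exponent $s$. Moreover $\chi(pS^\tau)=p(\Delta_0)\chi(S^\tau)$ whenever $d\cdot\deg p\le\tau$, as one checks on monomials in $\Delta$. Thus
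\[
\chi(a_F)=\det(\Omega-A_{\Delta_0}-B_{\Delta_0}FC_{\Delta_0})/\det\Omega ,
\]
which is nonzero for some $F$ by Lemma \ref{lem:hidden}. This proves the claim.

By Gelfand's theory, the ideal generated by these elements is all of $\cW$. Approximating the coefficients in a representation of $1$, we find finitely many matrices $F_i$ and finite scalar series $\phi_0,\phi_i\in\cP$ such that
\[
\phi=\phi_0a_0+S^{d_1+1}\sum_{i\geq1}\phi_ia_{F_i}\qquad\text{satisfies}\qquad\|1-\phi\|_\cW<(1+\|a_0\|_\cW)^{-1}.
\]
Let $p_0$ be the coefficient of $S^0$ in $\phi$, and replace $\phi_0$ by $\phi_0+1-p_0$. Since the coefficient of $S^0$ in $a_0$ is one, we then have $\ord(1-\phi)>0$ and $\|1-\phi\|_\cW<1$. Hence $\phi^{-1}=\sum_j(1-\phi)^j$ is a summable delay series in $\cP$.

\emph{Step 3: conclusion.} Put
\[
R_F=\big(I-E(A_\Delta+B_\Delta FC_\Delta)\big)^{-1}=R^\Delta+R^\Delta EB_\Delta F(I-\tilde GF)^{-1}C_\Delta R^\Delta
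\]
and
\[
Q=S^{d_1+1}\phi^{-1}\sum_{i\ge1}\phi_ia_{F_i}F_i(I-\tilde GF_i)^{-1}.
\]
By Step 1, $Q\in S^{d_1+1}\cP\subset S^1\cR$. Furthermore,
\[
R^\Delta+R^\Delta EB_\Delta QC_\Delta R^\Delta=\phi^{-1}\Big(\phi_0\,a_0R^\Delta+S^{d_1+1}\sum_{i\geq1}\phi_i\,a_{F_i}R_{F_i}\Big).
\]
This series is summable, because the adjugates $a_0R^\Delta$ and $a_FR_F$ are finite series. By Corollary \ref{cor:series}, $\cF_r$ is robustly stabilizable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:of}]
The family has the form \eqref{eq:SD} with $B_w=B$, $C_z=C$, $D_w=0$ and $D_z=0$. So $G_{zw}=G_{yw}=G_{zu}=G$, $d_1=2d>d$ and $z=Cf$.

\emph{Necessity.} Let $Ma_i=\sigma_ib_i$, $i=1,2$, with orthonormal singular vectors, chosen real if $\KK=\RR$. If $m=1$, put $a_2=b_2=0$. Define
\[
Z=\frac{a_1b_1^*}{\sigma_1}\quad(\KK=\CC),\qquad Z=\frac{(a_1+\ii a_2)(b_1-\ii b_2)^\top}{\sigma_1+\sigma_2}\quad(\KK=\RR).
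\]
The matrix $MZ$ has rank one and trace one, so $\det(I-MZ)=0$. In the complex case $|Z|_\infty=1/\sigma_1$. In the real case
\[
(\sigma_1+\sigma_2)\Re(\ee^{\ii\varphi}Z)=\begin{bmatrix}a_1&a_2\end{bmatrix}\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}\begin{bmatrix}b_1&b_2\end{bmatrix}^\top,
\]
so $|Z|_\infty=2/(\sigma_1+\sigma_2)$. If $r\ge|Z|_\infty$, Lemma \ref{lem:r2} excludes every causal controller.

\emph{Sufficiency for $m=1$.} The stable nominal system has no hidden mode, by Lemma \ref{lem:hidden} with $\cK=0$. Replacing $A$ by $A+B\Delta C$ changes neither of the two ranks. So $r_1=\infty$ and $r_2=|1/M|_\infty$, and Theorem \ref{thm:radii}(a) applies. The form of the controller follows from Theorem \ref{thm:main}.

\emph{Sufficiency for $m>1$.} Put $\nu=r\sigma_1$ if $\KK=\CC$ and $\nu=r(\sigma_1+\sigma_2)/2$ if $\KK=\RR$, and assume $\nu<1$. We first find an even holomorphic function $\psi$ on the disc $|\zeta|<1/\nu$, with $\psi(0)=1$, such that $\psi(\zeta)I-\zeta M\Delta$ is invertible on that disc for all $\Delta\in\KK^{m\times m}$ with $\|\Delta\|\le r$.

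For $\KK=\CC$ take $\psi=1$. For $\KK=\RR$ put $b=r^2\sigma_1\sigma_2\le\nu^2$. By Weyl's inequality, the product of two eigenvalues of $M\Delta$ has modulus at most $b$. An eigenvalue $\mu$ with $|\mu|^2>b$ is therefore real, and $|\mu|\le r\sigma_1$ gives $\mu+b/\mu\in[-2\nu,2\nu]$. For $0<|\zeta|<1/\nu$, the number $\zeta^{-1}+\nu^2\zeta$ lies outside this interval. So the equation
\[
\mu+b/\mu=\zeta^{-1}+\nu^2\zeta
\]
has a unique solution $\mu(\zeta)$ with $|\mu(\zeta)|^2>b$, and this solution is not an eigenvalue of $M\Delta$. It is holomorphic and odd in $\zeta$, and $\zeta\mu(\zeta)\to1$ as $\zeta\to0$. Hence $\psi(\zeta)=\zeta\mu(\zeta)$ has the required properties.

In the following computations we allow finitely many negative exponents. The assumption on the Markov parameters gives $G^{-1}=S^{-d}M^{-1}+Y$ with a delay series $Y$. We apply the static gain $Y_0$ and put $\Delta'=\Delta+Y_0$. Let $R'$, $G'$ and $\cR$ belong to the resulting family $(A+B\Delta'C,B,C,0)$. Then $G'=(G^{-1}-\Delta')^{-1}$ and $G'_{2d}=G_{2d}+M\Delta'M$, so $S^{2d}\Delta'\in\cR$. For any delay series $K$,
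\[
X_K:=\big(I-EA-EB(\Delta'+K)C\big)^{-1}=R'+R'EB\,Q_K\,CR',\qquad Q_K=K(I-G'K)^{-1}.
\]
We combine two choices of $K$.

For $K_1=-\Delta'$ we get $X_{K_1}=R$ and $Q_{K_1}=-\Delta'+\Delta'G\Delta'$, so that $S^{4d}Q_{K_1}\in\cR$. The series $R$ is summable. Indeed, exponential stability, tested on short pulses, gives $\|R_\tau\|\le c\gamma^\tau$ with $\gamma<1$, and $R$ has $O(T^n)$ exponents in $[0,T]$.

The series $K_2=Y-Y_0+S^{-d}(1-\psi(S^d))M^{-1}$ has constant coefficients, and it has positive order because $\psi$ is even. So $Q_{K_2}\in S^h\cR$ for some $h>0$. The series
\[
G_*=(G^{-1}-\Delta'-K_2)^{-1}=S^d\big(\psi(S^d)I-S^dM\Delta\big)^{-1}M
\]
is summable by Cauchy's estimates, and
\[
X_{K_2}=R+REB\,G^{-1}(G_*-G)G^{-1}CR .
\]
Let $q=\det(S^{-d}M^{-1}G)$. Then $q$ and $qS^dG^{-1}$ are summable, and hence so is $q^2X_{K_2}$. Also $\ord(1-q)\ge d$.

Finally put $\phi=(1-q^2)^5$ and $Q=\phi Q_{K_1}+(1-\phi)Q_{K_2}$. Since $\ord\phi\ge5d$, we have $Q\in S^{\min\{d,h\}}\cR$. Since $1-\phi$ is $q^2$ times a polynomial in $q$, the series
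\[
R'+R'EBQCR'=\phi R+(1-\phi)X_{K_2}
\]
is summable. Corollary \ref{cor:series} and Theorem \ref{thm:main} now provide the periodic delay controller.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Two transport equations}
The network in \cite[Sec.~7.1]{HJW} has $D=0$ and $CB=1$. Without control, its complex and real stability radii are $3/4$ and $5/4$. By Theorem \ref{thm:of}, the suprema of the radii under causal linear feedback are $1$ and $2$.

Now take two pipes in series, with $\tau_1=\tau_2=1$, a parameter $a>0$ and
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&a\end{bmatrix},\qquad D=0,\qquad u=\Delta y+\tilde u .
\]
Here $G=S^1+aS^2$, so Theorem \ref{thm:of} gives the values $1$ and $2$ for every $a$. We compare them with the controllers
\begin{equation}\label{eq:grid}
\tilde u(t)=\sum_{0\le j\le Lt}F_j(t)\,y(t-j/L),\qquad F_j\in\LL^\infty_{\rm loc},\quad L\in\NN .
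\end{equation}
Already for $L=1$, this class contains every linear controller for the finite-dimensional discrete-time system, including dynamic and time-varying ones, transferred to the network.

\begin{proposition}
If a controller \eqref{eq:grid} stabilizes the family with $\Delta\in\KK$, $|\Delta|\le r$, then $r<1/a$ for $\KK=\CC$ and $r<2/a$ for $\KK=\RR$.
\end{proposition}

\begin{proof}
The closed loop decouples over the grids $\zeta+L^{-1}\NN_0$, $0<\zeta<1/L$. Fix $\zeta$ and collect the values of $f$ on the grid points in $[t,t+1)$ in a vector $f_t\in\CC^{2L}$. Then $f_N=\Phi(\Delta,\zeta)f_0$ with a square matrix $\Phi(\Delta,\zeta)$.

Consider the $N$ update equations as a linear system in $f_0,\dots,f_{N-1}$, with $f_N$ set to zero. By block elimination its determinant is $\pm\det\Phi(\Delta,\zeta)$. Its matrix has the form $\mathbf A+\mathbf B(\Delta I+\mathbf K)\mathbf C$, where only the $NL\times NL$ matrix $\mathbf K$ depends on the controller. The polynomial $X\mapsto\det(\mathbf A+\mathbf BX\mathbf C)$ has degree at most $NL$. So $\det\Phi$ has degree at most $NL$ in $\Delta$, and the coefficient of $\Delta^{NL}$ does not depend on $\mathbf K$. For $\mathbf K=0$ we have $\det\Phi=(-a\Delta)^{NL}$.

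By the estimates of Cauchy and Chebyshev for a leading coefficient, $\max_{|\Delta|\le r}|\det\Phi|$ is at least $(ar)^{NL}$ for $\KK=\CC$ and at least $(ar/2)^{NL}$ for $\KK=\RR$. This holds for almost every $\zeta$, and $\Phi$ is continuous in $\Delta$. Hence $\max_{|\Delta|\le r}\|\Phi_N\|$ is at least $(ar)^{N/2}$ or $(ar/2)^{N/2}$, respectively.
\end{proof}

Thus the controllers of Section \ref{sec:con} improve on all designs \eqref{eq:grid} by at least the factor $a$.

\subsection{Uncertain actuator gains}
Let $D=0$ and $B_\Delta=B(I+\Delta)$, where $\Delta$ is diagonal and $\|\Delta\|=\max_i|\Delta_{ii}|$. The speeds are arbitrary. Assume that the nominal system has no hidden mode, and that its first nonzero Markov parameter $G_d$ is injective. Suppose that $\Omega-A$ is singular for some $s\geq0$ and $\Omega\in\mathcal O_s$, and let $s_0$ be the largest such $s$. For unit travel times, $\ee^{s_0}$ is the spectral radius of $A$.

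Here $G_{zw}=0$, $G_{zu}=I$ and $G_{yw}=G$, so Theorem \ref{thm:radii}(b) applies with $M=0$. A hidden mode requires $s\le s_0$ and $\Delta_{ii}=-1$ for some $i$. The choice $\Delta=-I$ produces one of exponent $s_0$. Therefore
\[
r_\CC^*=\ee^{-ds_0},\qquad r^*_\RR=\frac1{\cosh(ds_0)} .
\]
Only the most unstable mode and the delay from input to output enter these margins.

\section{Perspectives}\label{sec:per}
Our controllers use the travel times exactly, and we make no claim about robustness with respect to errors in the speeds. Their periods and overshoots may be very large, and they need very short pulses. It would be useful to know how much of the optimal radius survives a bound on the bandwidth of the actuators. Theorem \ref{thm:main} covers every perturbation structure, but we have closed formulas only under the assumptions of Theorems \ref{thm:of} and \ref{thm:radii}. Output feedback perturbations with a singular first Markov parameter are a natural next case. Finally, in-domain coupling between components of different speeds is not covered here. Including it would extend the results to general first-order port-Hamiltonian systems.

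\section*{AI disclosure}
The results and the text of this paper were produced by an AI system.

\begin{thebibliography}{99}
\bibitem{BC} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BG} V.~Blondel and M.~Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. \emph{Math. Control Signals Systems}, 6:135--145, 1993.
\bibitem{HJW} A.~Hastir, B.~Jacob, and H.~Wagener. Real and complex stability radii for a class of transport networks. arXiv preprint, July 2026.
\bibitem{HJZ} A.~Hastir, B.~Jacob, and H.~Zwart. $H^\infty$-control for a class of boundary controlled hyperbolic PDEs. arXiv:2501.08658, 2025.
\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard. \emph{Mathematical Systems Theory I}. Springer, 2005.
\bibitem{KPT} P.~P.~Khargonekar, K.~Poolla, and A.~Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat. Control}, 30:1088--1096, 1985.
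\bibitem{Lun} M.~Lundin. The extremal PSH for the complement of convex, symmetric subsets of $\RR^N$. \emph{Michigan Math. J.}, 32:197--201, 1985.
\bibitem{Mil03} D.~E.~Miller. A new approach to model reference adaptive control. \emph{IEEE Trans. Automat. Control}, 48:743--757, 2003.
\bibitem{Mil06} D.~E.~Miller. Near optimal LQR performance for a compact set of plants. \emph{IEEE Trans. Automat. Control}, 51:1423--1439, 2006.
\bibitem{Qiu} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J.~Davison, P.~M.~Young, and J.~C.~Doyle. A formula for computation of the real stability radius. \emph{Automatica}, 31:879--890, 1995.
\bibitem{RM} A.~Rantzer and A.~Megretski. A convex parameterization of robustly stabilizing controllers. \emph{IEEE Trans. Automat. Control}, 39:1802--1808, 1994.
\bibitem{RL} M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control}, 51:274--286, 2006.
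\bibitem{SHW} A.~Shakouri, M.~Heidema, and H.~J.~van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.
\bibitem{Tan} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Internat. J. Control}, 32:1--16, 1980.
\end{thebibliography}

\end{document}
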